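# The Exact Worst-Case Rate of a Gradient Based Method for the $L_2$-$L_{1/2}$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Sun and Li proposed a gradient based method with Barzilai–Borwein steps and a nonmonotone line search for the $L_2$-$L_{1/2}$ minimization problem, and showed that its limit points are stationary. We analyze the same method for arbitrary data and admissible parameters. The whole sequence converges, the function values converge at the rate $O(k^{-1/3})$, and at most $O(\varepsilon^{-3/2})$ iterates have residual larger than $\varepsilon$, with problem-dependent constants. Both exponents are exact. On a $2\times3$ problem, for every positive line search memory, suitable parameters and admissible backtracking choices produce iterates that approach the global minimizer at these rates along a path of infinite length. When the limit is a local minimizer, we also give conditions on the steplength rule that ensure linear convergence.

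**Key words:** *compressive sensing, $L_2$-$L_{1/2}$ minimization, gradient based method, nonmonotone line search, convergence rate*

**Mathematics Subject Classification:** *90C26, 90C30, 65K05*

## 1 Introduction

Compressive sensing seeks a sparse signal from measurements $b=Ax$, where $A\in R^{m\times n}$ has fewer rows than columns [8]. A widely used model for this task is the $L_2$-$L_{1/2}$ minimization problem

$$\min_{x\in R^n} f(x)\triangleq \frac12\|Ax-b\|^2+\rho\sum_{i=1}^n|x_i|^{1/2},\tag{1.1}$$

where $\rho>0$ and $\|\cdot\|$ is the Euclidean norm. Finding a global minimizer is strongly NP-hard [5], so algorithms aim at stationary points or local minimizers.

Xu, Chang, Xu and Zhang [16] introduced the half thresholding algorithm for (1.1), and Zeng, Lin, Wang and Xu [17] studied its convergence. Hu, Li, Meng and Yang [11] obtained linear convergence for a class of descent methods whose limit is a local minimizer. Bian and Chen [4] proved an $O(\varepsilon^{-2})$ complexity bound for a smoothing method. Ge, He and He [9] reached $O(\log\varepsilon^{-1})$ iterations with an algorithm that selects its steps according to local convexity. For general objectives, Attouch, Bolte and Svaiter [2] derived convergence with finite length from the Kurdyka–Łojasiewicz inequality. Qian, Tao, Pan and Qi [14] and Liu, Mordukhovich and Shen [12] extended this theory to the nonmonotone line search of [10].

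Wu, Sun and Li [15] wrote the first order condition of (1.1) as an equation $h(x)=0$ and proposed the iteration $x^{k+1}=x^k-\alpha_kh(x^k)$. The steplength comes from the Barzilai–Borwein rule [3], with a trial value in $[\lambda_{\min},\lambda_{\max}]$ and a line search of memory $M$. Their main result [15, Theorem 3.4] states that the method stops at a stationary point or has only stationary limit points. We know of no convergence rate for this method.

The frameworks of [2, 11, 12, 14] do not provide one, because they require a subgradient of $f$ to be controlled by the lengths of the steps. In the method of [15], a small entry is multiplied by $1-\alpha_k$ and need never become zero. The corresponding entry of every subgradient then grows like $|x_i^k|^{-1/2}$.

In this paper we determine the worst-case behavior of the method.

- With no assumption on the data, the whole sequence converges to a stationary point $\bar x$. Moreover, $|f(x^k)-f(\bar x)|=O(k^{-1/3})$, and $\|h(x^k)\|>\varepsilon$ for at most $O(\varepsilon^{-3/2})$ indices (Theorem 3.4). The constants depend on the problem, but the exponents do not, even at degenerate saddle points.
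- If $\bar x$ is a local minimizer, the convergence is linear in three cases: $M=0$ and $\lambda_{\min}<2$; $\lambda_{\max}\le2$; or one term of the line search test is replaced by the directional derivative (Theorem 3.5).
- For every $M\ge1$, the rates of Theorem 3.4 are attained on an explicit problem, with admissible parameters and backtracking choices (Theorem 4.1). The limit is the unique global minimizer and the path has infinite length. Thus the usual conclusions of the Kurdyka–Łojasiewicz theory are false for this method.

These results concern the method of [15]. We do not claim that it is faster than other algorithms for (1.1), such as that of [9].

Section 2 develops the properties of $h$. Section 3 recalls the method and proves the convergence theorems. Section 4 presents the compressive sensing problem on which the rates are attained.

## 2 Preliminaries

Let $L(x)=\frac12\|Ax-b\|^2$. Following [15], define

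$$h_i(x)=\operatorname{mid}\left\{2|x_i|^{1/2}\nabla_iL(x)-\rho,\ x_i,\ 2|x_i|^{1/2}\nabla_iL(x)+\rho\right\},\quad i=1,\dots,n,\tag{2.1}$$

where mid denotes the median. A point is called *stationary* if $h(x)=0$. Every local minimizer is stationary. Note that $h_i(x)=0$ when $x_i=0$. For $x_i\ne0$ we write

$$g_i(x)=\nabla_iL(x)+\frac{\rho\operatorname{sign}(x_i)}{2|x_i|^{1/2}},$$

and we set

$$\Delta(x)=\sum_{x_i\neq0}g_i(x)h_i(x),\qquad \mu(x)=2\|x\|_\infty^{1/2}.$$

Thus $-\Delta(x)$ is the derivative of $f$ along $-h(x)$. The inequalities in part (i) below are from [15], and part (iii) is a uniform version of [15, Proposition 2.2].

**Proposition 2.1.** *Let $B=\{x:\|x\|_\infty\le r\}$ and $\gamma\in(0,1)$.*

*(i) If $x_i\ne0$, then $h_i(x)=0$ exactly when $g_i(x)=0$, and $g_i(x)h_i(x)\ge h_i(x)^2/(2|x_i|^{1/2})$. Hence $\Delta(x)\ge\|h(x)\|^2/\mu(x)$ for $x\neq0$.*

*(ii) The map $h$ is Lipschitz continuous on $B$.*

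*(iii) There is $\bar\lambda>0$ such that $f(x-\lambda h(x))\le f(x)-\gamma\lambda\Delta(x)$ for all $x\in B$ and $0<\lambda\le\bar\lambda$.*

*Proof.* (i) Let $x_i>0$ and $q=2x_i^{1/2}g_i(x)$, so that $h_i(x)=\operatorname{mid}\{q-2\rho,x_i,q\}$. If $q\le x_i$, then $h_i(x)=q$. Otherwise $0<h_i(x)\le q$. Both claims follow, and the case $x_i<0$ is symmetric.

(ii) Choose $\ell>0$ with $\ell+2\ell^{1/2}\max_B\|\nabla L\|_\infty\le\rho$. On the part of $B$ where $|x_i|\le\ell$ we have $h_i(x)=x_i$. On each of the parts $x_i\ge\ell$ and $x_i\le-\ell$, the function $h_i$ is a median of Lipschitz functions. Since $B$ is convex, $h_i$ is Lipschitz on $B$.

(iii) By the proof of (ii), there is $C$ with $|h_i(x)|\le C|x_i|$ on $B$. For $\lambda\le1/C$, no entry of $x-\lambda h(x)$ has sign opposite to that of $x$. The concavity of the square root and (i) then give

$$f(x-\lambda h(x))\le f(x)-\lambda\Delta(x)+\frac{\lambda^2}2\|A\|^2\|h(x)\|^2\le f(x)-\lambda\Big(1-\frac\lambda2\|A\|^2\mu(x)\Big)\Delta(x).$$

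Since $\mu$ is bounded on $B$, the assertion follows. $\square$

The next fact serves only as a tool, and we include a short proof. For local minimizers it is [11, Corollary 3.3].

**Proposition 2.2.** *The function $f$ has finitely many stationary points.*

*Proof.* Fix a nonempty support $I$ and a sign pattern. After changing the signs of columns of $A$, we may assume that the entries are positive. Put $Q=A_I^TA_I$ and $u_i=x_i^{1/2}$. By Proposition 2.1(i), stationarity means

$$Q\,(u_i^2)_{i\in I}-A_I^Tb+\frac\rho2\,(u_i^{-1})_{i\in I}=0.\tag{2.2}$$

Suppose that (2.2) has infinitely many solutions with nonzero complex entries. The solution set then contains an irreducible algebraic curve. On the compact Riemann surface of this curve, the $u_i$ are meromorphic functions, none identically zero and not all constant. Hence some $u_i^{-1}$ has a pole.

Take a local parameter $\tau$ at such a pole, and let $d\ge1$ be the largest pole order of the functions $u_i^{-1}$ there. Let $\xi$ and $\zeta$ be the coefficient vectors of $\tau^{-d}$ in $(u_i^2)$ and $(u_i^{-1})$, respectively. Then $\zeta\ne0$ and $Q\xi+\frac\rho2\zeta=0$.

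If $\zeta_i\ne0$, then $u_i$ vanishes at $\tau=0$, so $\xi_i=0$. Therefore $\xi^*Q\xi=-\frac\rho2\xi^*\zeta=0$. Since $Q$ is positive semidefinite, $Q\xi=0$ and so $\zeta=0$, a contradiction. $\square$

Given a stationary point $\bar x$, we split $x=(z,w)$, where $z$ contains the entries in the support $I$ of $\bar x$ and $w$ contains the others. Either part may be empty. Put

$$\varphi(z)=f(z,0),\qquad P(w)=\sum_{i\notin I}|w_i|^{1/2}.$$

The function $\varphi$ is real analytic near $\bar z$. We shall use the Łojasiewicz inequality [13]: there are $\theta\in(0,1)$ and $C>0$ such that $|\varphi(z)-\varphi(\bar z)|^\theta\le C\|\nabla\varphi(z)\|$ near $\bar z$.

**Proposition 2.3.** *Near a stationary point $\bar x$, the map $h$ is real analytic, with*

$$h_i(x)=2|z_i|^{1/2}g_i(x)\quad(i\in I),\qquad h_i(x)=w_i\quad(i\notin I).\tag{2.3}$$

*As $x\to\bar x$,*

$$\|\nabla\varphi(z)\|+\|w\|=O(\|h(x)\|),\qquad f(x)-\varphi(z)=(\rho+o(1))P(w).\tag{2.4}$$

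*Proof.* For $i\in I$ we have $g_i(\bar x)=0$, so $|2|x_i|^{1/2}g_i(x)|<|x_i|$ near $\bar x$. For $i\notin I$, the outer arguments in (2.1) tend to $-\rho$ and $\rho$. This proves (2.3).

The first relation in (2.4) follows from (2.3) and $\nabla_i\varphi(z)=g_i(x)+O(\|w\|)$. The second follows from $L(z,w)-L(z,0)=O(\|w\|)$ and $\|w\|\le P(w)^2$. $\square$

Fix a number $f_0\ge\min f$. Let $\Omega=\{x:f(x)\le f_0\}$, which is compact, and let $V$ be the finite, nonempty set of values of $f$ at the stationary points in $\Omega$.

**Proposition 2.4.** *There is $C>0$ such that $\operatorname{dist}(f(x),V)\le C\|h(x)\|^{1/2}$ for all $x\in\Omega$.*

*Proof.* Near a stationary point $\bar x\in\Omega$, the Łojasiewicz inequality and (2.4) give

$$|f(x)-f(\bar x)|=O\big(\|\nabla\varphi(z)\|+P(w)\big)=O\big(\|h(x)\|^{1/2}\big).$$

On the part of $\Omega$ outside these finitely many open neighborhoods, $\|h\|$ has a positive lower bound and $f$ is bounded. $\square$

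## 3 The Gradient Based Method and Its Convergence

We first recall the method of [15]. Write $h^k=h(x^k)$ and

$$R_k=\max_{0\le j\le\min(k,M)}f(x^{k-j}).$$

**Algorithm 3.1** ([15]). Choose $x^0\ne0$, $0<\lambda_{\min}<\lambda_{\max}$, $\lambda_0\in[\lambda_{\min},\lambda_{\max}]$, an integer $M\ge0$, $\gamma\in(0,1)$ and $0<\sigma_1<\sigma_2<1$. Let $k=0$.

**Step 1.** Stop if $h^k=0$.

**Step 2.** Start from $\lambda=\lambda_k$. As long as the test

$$f(x^k-\lambda h^k)\le R_k-\gamma\lambda\frac{\|h^k\|^2}{\mu(x^k)}\tag{3.1}$$

fails, replace $\lambda$ by any number in $[\sigma_1\lambda,\sigma_2\lambda]$. Let $\alpha_k$ be the accepted value, and put $x^{k+1}=x^k-\alpha_kh^k$.

**Step 3.** Put $s^k=x^{k+1}-x^k$ and $y^k=h^{k+1}-h^k$. If $\langle s^k,y^k\rangle\le0$, let $\lambda_{k+1}=\lambda_{\max}$. Otherwise let $\lambda_{k+1}$ be the projection of $\langle s^k,y^k\rangle/\|y^k\|^2$ onto $[\lambda_{\min},\lambda_{\max}]$. Increase $k$ by one and return to Step 1.

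**Remark 3.2.** (i) If the algorithm stops, we continue the sequence as a constant.

(ii) We shall also consider the variant in which (3.1) is replaced by

$$f(x^k-\lambda h^k)\le R_k-\gamma\lambda\Delta(x^k).\tag{3.2}$$

By Proposition 2.1(i), this test implies (3.1). Lemma 3.3 and Theorem 3.4 hold for both tests, with the same proofs.

From now on, $f_0\ge f(x^0)$ and $N=M+1$. Grouping the iterations into blocks of length $N$ is standard for this line search [6, 10].

**Lemma 3.3.** *The sequence $\{R_k\}$ is nonincreasing and $\{x^k\}\subset\Omega$. There are constants $\alpha_{\min},c>0$ and $K\ge1$, depending only on $A,b,\rho,f_0$ and the parameters, such that*

$$\alpha_{\min}\le\alpha_k\le\lambda_{\max},\qquad\|h^{k+1}\|\le K\|h^k\|,\tag{3.3}$$

$$R_k-R_{k+N}\ge c\max\Big\{\max_{k+M\le i\le k+2M}\|h^i\|^2,\ \operatorname{dist}(R_{k+N},V)^4\Big\}.\tag{3.4}$$

*Proof.* Apply Proposition 2.1 with a box $B\supset\Omega$. If $x^k\in\Omega$, every $\lambda\le\bar\lambda$ passes the test. Hence Step 2 terminates, with $\alpha_k\ge\alpha_{\min}\triangleq\min\{\lambda_{\min},\sigma_1\bar\lambda\}$. Since $\mu$ is bounded on $\Omega$, there is $c_1>0$ such that

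$$f(x^{k+1})\le R_k-c_1\|h^k\|^2.\tag{3.5}$$

By induction, $R_{k+1}\le R_k$ and $x^k\in\Omega$ for all $k$. If $\Lambda$ is a Lipschitz constant of $h$ on $B$, then (3.3) holds with $K=1+\Lambda\lambda_{\max}$.

Choose $j\in\{k,\dots,k+M\}$ with $f(x^{j+1})=R_{k+N}$. By (3.5),

$$R_k-R_{k+N}\ge R_j-f(x^{j+1})\ge c_1\|h^j\|^2.$$

For $k+M\le i\le k+2M$ we have $\|h^i\|\le K^{2M}\|h^j\|$. Proposition 2.4 at $x^{j+1}$ gives $\operatorname{dist}(R_{k+N},V)^4\le C^4K^2\|h^j\|^2$. These estimates prove (3.4). $\square$

Our main convergence result is the following.

**Theorem 3.4.** *Let $\{x^k\}$ be generated by Algorithm 3.1 with arbitrary data, parameters and choices in Step 2. Then $\{x^k\}$ converges to a stationary point $\bar x$, and*

$$|f(x^k)-f(\bar x)|+\sum_{i\ge k}\|h^i\|^2=O(k^{-1/3}),\tag{3.6}$$

$$|x_i^k|=O(k^{-2/3})\quad\text{whenever }\bar x_i=0.\tag{3.7}$$

*Moreover, for every $\varepsilon\in(0,1]$,*

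$$\#\{k:\|h^k\|>\varepsilon\}\le C\varepsilon^{-3/2},\tag{3.8}$$

*where $C$ depends only on $A,b,\rho,f_0$ and the parameters.*

*Proof.* Summing (3.4) over $k,k+N,k+2N,\dots$ gives

$$\sum_{i\ge k+M}\|h^i\|^2\le\frac Nc\Big(R_k-\lim_{j\to\infty}R_j\Big).\tag{3.9}$$

Thus $h^k\to0$ and $x^{k+1}-x^k\to0$. The limit points of the bounded sequence $\{x^k\}$ therefore form a connected set of stationary points. By Proposition 2.2, this set is a single point $\bar x$. Put $\bar f=f(\bar x)$, so that $R_k\downarrow\bar f\in V$.

We next estimate $a_\nu=R_{\nu N}-\bar f$ by the recursion argument of [1]. We may assume that $a_\nu>0$ for all $\nu$. Since $V$ is finite, (3.4) gives $a_\nu-a_{\nu+1}\ge ca_{\nu+1}^4$ for large $\nu$. If $a_\nu\le2a_{\nu+1}$, then

$$a_{\nu+1}^{-3}-a_\nu^{-3}\ge\frac{3(a_\nu-a_{\nu+1})}{a_\nu^4}\ge\frac{3c}{16}.$$

Otherwise the left side is at least $7a_0^{-3}$. Hence $a_\nu^{-3}$ grows at least linearly. Together with (3.9), this yields

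$$R_k-\bar f=O(k^{-1/3}),\qquad\sum_{i\ge k}\|h^i\|^2=O(k^{-1/3}).\tag{3.10}$$

Since the line search is nonmonotone, $f(x^k)$ may lie below $\bar f$, and we also need a lower bound. Split $x^k=(z^k,w^k)$ according to the support of $\bar x$. By (2.4), both $\nabla\varphi(z^k)$ and $z^{k+1}-z^k$ are $O(\|h^k\|)$. Taylor's formula gives $|\varphi(z^{k+1})-\varphi(z^k)|=O(\|h^k\|^2)$. Summing and using (3.10), we obtain

$$|\varphi(z^k)-\bar f|=O(k^{-1/3}).$$

For large $k$, (2.4) now gives

$$0\le\frac\rho2P(w^k)\le f(x^k)-\varphi(z^k)\le R_k-\varphi(z^k)=O(k^{-1/3}).$$

This proves (3.6) and (3.7).

It remains to prove (3.8). Put $r_\nu=R_{\nu N}$ and $\delta_\nu=\operatorname{dist}(r_{\nu+1},V)$. Call $\nu$ *active* if $\|h^i\|>\varepsilon$ for some $i$ with $\nu N+M\le i\le\nu N+2M$. These ranges cover all $i\ge M$, so it suffices to count the active indices. By (3.4), each of them satisfies

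$$r_\nu-r_{\nu+1}\ge c\max\{\varepsilon^2,\delta_\nu^4\}.$$

Assign an active $\nu$ to the smallest class $j\ge0$ for which $\delta_\nu\le2^j\varepsilon^{1/2}$. The numbers $r_{\nu+1}$ belonging to class $j$ lie in $|V|$ intervals of length $2^{j+1}\varepsilon^{1/2}$. As $\{r_\nu\}$ is nonincreasing, any two of them differ by at least $c\,16^{j-1}\varepsilon^2$. Class $j$ therefore has at most

$$|V|\left(1+32c^{-1}8^{-j}\varepsilon^{-3/2}\right)$$

members. Since $\delta_\nu\le f_0$, only $O(\log(2/\varepsilon))$ classes are nonempty. Summing over $j$ proves (3.8). $\square$

The slow rate comes from the entries that tend to zero. They contribute about $\|w\|^{1/2}$ to $f$, whereas (3.1) demands from them a decrease of only about $\|w\|^2$. The next theorem gives conditions under which they cannot stall. Its proof compares the iteration with its linearization over finitely many steps, an idea used for Barzilai–Borwein methods in [7].

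**Theorem 3.5.** *Suppose that the limit $\bar x$ is a local minimizer of $f$ and that one of the following conditions holds:*

*(a) $M=0$ and $\lambda_{\min}<2$;*

*(b) $\lambda_{\max}\le2$;*

*(c) the test (3.2) is used in place of (3.1).*

*Then $\|x^k-\bar x\|$ and $f(x^k)-f(\bar x)$ converge to zero R-linearly.*

*Proof.* We may assume that the algorithm does not stop. By [11, Theorem 3.2], at a nonzero local minimizer of (1.1) the matrix $\nabla^2\varphi(\bar z)$ is positive definite. By (2.3), the Jacobian $G=h'(\bar x)$ is block triangular. Its diagonal blocks are $\operatorname{diag}(2|\bar z_i|^{1/2})\nabla^2\varphi(\bar z)$ and an identity matrix, the first being absent if $\bar x=0$. Hence all eigenvalues of $G$ are real and positive.

In particular, $\|h(x)\|$ and $\|x-\bar x\|$ are comparable near $\bar x$. Writing $E(x)=f(x)-f(\bar x)$, we obtain from (2.4) and the positive definiteness of $\nabla^2\varphi(\bar z)$ that

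$$E(x)=(\rho+o(1))P(w)+O(\|h(x)\|^2),\qquad\|h(x)\|^2=O(E(x)).\tag{3.11}$$

It therefore suffices to prove that $h^k\to0$ R-linearly. Put $e_k=R_k-f(\bar x)>0$. For large $k$, (2.3) gives

$$P(w^{k+1})=|1-\alpha_k|^{1/2}P(w^k),\qquad y^k=-\alpha_k(G+o(1))h^k.\tag{3.12}$$

Assume first that (c) holds. Near $\bar x$, each nonzero $w_i$ contributes

$$w_i\nabla_iL(x)+\frac\rho2|w_i|^{1/2}\ge\frac\rho4|w_i|^{1/2}$$

to $\Delta(x)$. With Proposition 2.1(i), this gives $\|h(x)\|^2+P(w)=O(\Delta(x))$. Hence $E(x^{k+1})=O(\Delta(x^k))$, by (3.3), (3.11) and (3.12). The test (3.2) now yields $(1+c')E(x^{k+1})\le e_k$ for some $c'>0$ and all large $k$. Thus $e_{k+N}\le e_k/(1+c')$, and (3.11) completes this case.

Now assume (a) or (b). In both cases $\lambda_{\min}<2$. We claim that there is an integer $\nu\ge2$ such that every $k\ge\nu$ satisfies

$$e_{k+\nu}\le(1-1/\nu)e_k\qquad\text{or}\qquad\min_{1\le j\le\nu}\|h^{k+j}\|\le\tfrac12\|h^k\|.\tag{3.13}$$

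Suppose not. For each $\nu$, choose $k_\nu\ge\nu$ that violates both inequalities. In the following limits, $j$ is fixed and $\nu\to\infty$.

We have $e_{k_\nu+j}/e_{k_\nu}\to1$. By (3.4), $\|h^{k_\nu+j}\|^2=o(e_{k_\nu})$ for $j\ge M$. Put $\pi_j=\rho P(w^{k_\nu+j})/e_{k_\nu}$. Then (3.11) gives

$$\pi_j=E(x^{k_\nu+j})/e_{k_\nu}+o(1)\qquad(j\ge M).$$

By the definition of $R_k$, it follows that

$$\max\{\pi_{j+1},\dots,\pi_{j+N}\}\to1\qquad(j\ge M).$$

In case (a) this maximum has the single term $\pi_{j+1}$. In case (b) it also equals $\pi_{j+1}$, because $P(w^k)$ is eventually nonincreasing by (3.12). Thus $\pi_j\to1$ for all $j\ge N$. From (3.12) and $\alpha_k\ge\alpha_{\min}$ we conclude that

$$\alpha_{k_\nu+j}\to2\qquad(j\ge N).\tag{3.14}$$

By (3.3) and a diagonal argument, we may assume that $h^{k_\nu+j}/\|h^{k_\nu}\|$ converges to a vector $v^j$ for every $j$. Then $\|v^j\|\ge1/2$. By (3.12) and (3.14), $v^{j+1}=(\mathrm{Id}-2G)v^j$ for $j\ge N$.

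Let $\omega$ be the largest eigenvalue of $G$ whose generalized eigenspace contains a nonzero component of $v^N$. If $\omega<1$, then $v^j\to0$, which is impossible. So $\omega\ge1$, and $|1-2\omega|>|1-2\omega'|$ for all $\omega'\in(0,\omega)$. As in the power method, $v^j/\|v^j\|$ converges up to sign to an eigenvector of $G$ for $\omega$. Consequently,

$$\frac{\langle v^j,Gv^j\rangle}{\|Gv^j\|^2}\to\frac1\omega\le1\qquad\text{as }j\to\infty.$$

Fix $j\ge N$ for which this quotient lies in $(0,3/2)$. By Step 3 and (3.12), for all large $\nu$,

$$\alpha_{k_\nu+j+1}\le\lambda_{k_\nu+j+1}\le\max\{\lambda_{\min},3/2\}<2.$$

This contradicts (3.14) and proves the claim.

Finally, take $\nu$ as in (3.13). Choose $\eta>0$ with $(1-1/\nu)K^{\eta\nu}<1$, and put

$$\Phi_k=e_k\|h^k\|^\eta,\qquad q=\max\{(1-1/\nu)K^{\eta\nu},\,2^{-\eta}\}<1.$$

For every $k\ge\nu$ there is $j\in\{1,\dots,\nu\}$ with $\Phi_{k+j}\le q\Phi_k$. Also $\Phi_{k+1}\le K^\eta\Phi_k$ for all $k$. Hence $\Phi_k\to0$ R-linearly. Since $\|h^k\|^{2+\eta}=O(\Phi_k)$ by (3.11), the proof is complete. $\square$

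## 4 Application to Compressive Sensing

We now show that Theorem 3.4 is sharp. Consider the recovery of the signal $(4/3,0,0)^T$ from two measurements, with

$$A=\begin{pmatrix}1/2&7/4&0\\0&50&0\end{pmatrix},\qquad b=\begin{pmatrix}2/3\\0\end{pmatrix},\qquad\rho=\frac16.\tag{4.1}$$

We take

$$\lambda_{\min}=10^{-3},\quad\lambda_{\max}=10^3,\quad\sigma_1=0.1,\quad\sigma_2=0.6,\quad\lambda_0=4.\tag{4.2}$$

Apart from the first trial step $\lambda_0$, these are the values used in the experiments of [15], where $M=5$ and $\gamma=10^{-4}$. The notation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants.

**Theorem 4.1.** *The point $\bar x=(1,0,0)^T$ is the unique global minimizer of (1.1) with the data (4.1). Let the parameters satisfy (4.2), and let $M\ge1$ and $\gamma\in(0,1)$ be arbitrary. Every neighborhood of $\bar x$ contains a starting point for which, with suitable choices in Step 2, Algorithm 3.1 converges to $\bar x$ and*

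$$f(x^k)-f(\bar x)\asymp k^{-1/3},\qquad\|h^k\|\asymp|x_2^k|\asymp\|x^{k+1}-x^k\|\asymp k^{-2/3}.$$

*In particular, $\sum_k\|x^{k+1}-x^k\|=\infty$, and none of the exponents in (3.6)–(3.8) can be improved.*

*Proof.* The third entry vanishes at every global minimizer, and it remains zero in the algorithm if it is zero initially. We omit it and write $x=(z,w)$.

A global minimizer satisfies $f\le f(0)=2/9$, so $|z|\le16/9$. For such $z$ and $w\ne0$,

$$f(z,w)-f(z,0)\ge-3|w|+1250w^2+\tfrac16|w|^{1/2}>0,$$

as one sees by treating $|w|\le1/324$ and $|w|>1/324$ separately. Moreover, $f(z,0)>f(0,0)$ for $z<0$, and

$$f(s^2,0)-f(1,0)=\tfrac1{24}(s-1)^2(3s^2+6s+1)\qquad(s\ge0).$$

This proves the first assertion. Put $\bar f=f(\bar x)$.

We first exhibit a cycle of the linearized iteration. Near $\bar x$,

$$h(z,w)=\Big(z^{1/2}\big(\tfrac12z+\tfrac74w-\tfrac23\big)+\tfrac16,\ w\Big),\qquad G=h'(\bar x)=\begin{pmatrix}5/12&7/4\\0&1\end{pmatrix},$$

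$$f(\bar x+\xi)-\bar f=\tfrac16|\xi_2|^{1/2}+O(\|\xi\|).\tag{4.3}$$

Let $u=(-39/5,1)^T$, and put

$$v=Gu=(-3/2,\,1)^T,\qquad v'=(\mathrm{Id}-\tfrac45G)v=(-12/5,\,1/5)^T.$$

Then $Gv=(9/8,1)^T$ and $Gv'=(-13/20,1/5)^T$. Direct calculation gives

$$(\mathrm{Id}-6G)(\mathrm{Id}-\tfrac45G)=-\mathrm{Id},\qquad\langle v,Gv\rangle=-\frac{11}{16},\qquad\frac{\langle v',Gv'\rangle}{\|Gv'\|^2}=\frac{128}{37}.\tag{4.4}$$

Next we transfer this cycle to the nonlinear iteration. Let $T_\alpha(\xi)=\xi-\alpha h(\bar x+\xi)$ and

$$\Psi(t,\alpha,\beta)=t^{-1}T_\beta(T_\alpha(tu)).$$

The map $\Psi$ extends analytically to $t=0$, with value $(\mathrm{Id}-\beta G)(\mathrm{Id}-\alpha G)u$. At $(0,4/5,6)$ it equals $-u$. Its partial derivatives in $\alpha$ and $\beta$ at that point are $(33/4,5)^T$ and $(12/5,-1/5)^T$, which are linearly independent.

By the implicit function theorem, there are continuous functions $\alpha(t,\kappa)$ and $\beta(t,\kappa)$, defined near $(0,1)$ and equal to $4/5$ and $6$ there, such that

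$$T_{\beta(t,\kappa)}\big(T_{\alpha(t,\kappa)}(tu)\big)=-\kappa tu.\tag{4.5}$$

We now define the sequence. Put

$$C_0=4\cdot36^2\|v'\|^2,\qquad E_j=\big(4C_0(j+j_0)\big)^{-1/3}\quad(j\ge0).$$

Below, $o(1)$ denotes a quantity that tends to zero as $j_0\to\infty$, uniformly in $j$. We have

$$E_j-E_{j+1}=\big(\tfrac43+o(1)\big)C_0E_j^4.\tag{4.6}$$

By (4.3) and the intermediate value theorem, there is $t_j$ of sign $(-1)^j$ with

$$f(\bar x+t_ju)=\bar f+E_j,\qquad|t_j|=(36+o(1))E_j^2.$$

Thus $\kappa_j=-t_{j+1}/t_j=1+o(1)$. Set

$$\alpha_{2j}=\alpha(t_j,\kappa_j),\qquad\alpha_{2j+1}=\beta(t_j,\kappa_j),$$

$$x^{2j}=\bar x+t_ju,\qquad x^{2j+1}=\bar x+T_{\alpha_{2j}}(t_ju).$$

By (4.5), $x^{k+1}=x^k-\alpha_kh^k$ for all $k$. Furthermore,

$$h^{2j}=t_j(v+o(1)),\qquad h^{2j+1}=t_j(v'+o(1)).\tag{4.7}$$

It remains to check that, for large $j_0$, this sequence is a run of Algorithm 3.1. By (4.3), uniformly for $0\le\lambda\le10^3$,

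$$\begin{aligned}f(x^{2j}-\lambda h^{2j})-\bar f&=\big(|1-\lambda|^{1/2}+o(1)\big)E_j,\\ f(x^{2j+1}-\lambda h^{2j+1})-\bar f&=\big((|1-\lambda|/5)^{1/2}+o(1)\big)E_j.\end{aligned}\tag{4.8}$$

Since $M\ge1$, both $R_{2j}$ and $R_{2j+1}$ lie between $\bar f+E_j$ and $\bar f+(1+o(1))E_j$. By (4.4), (4.7) and $y^k=-\alpha_k(G+o(1))h^k$, Step 3 produces the trial steps

$$\lambda_{2j+1}=10^3,\qquad\lambda_{2j+2}=\frac{128}{37}+o(1).$$

At iteration $2j$, the trial step is $4$ or $128/37+o(1)$, and it is rejected by (4.8). The value $\alpha_{2j}=4/5+o(1)$ lies in $[0.1\lambda_{2j},0.6\lambda_{2j}]$, so it is an admissible replacement. It is accepted, because it gives the function value $\bar f+(5^{-1/2}+o(1))E_j$, while the last term of (3.1) is $O(E_j^4)$.

At iteration $2j+1$, we try $1000$, $200$, $40$ and then $\alpha_{2j+1}=6+o(1)$. Each ratio of consecutive values lies in $[0.1,0.6]$. The first three values are rejected by (4.8). For the last one, $\mu(x^{2j+1})=2+o(1)$, and (4.6) and (4.7) give

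$$\gamma\alpha_{2j+1}\frac{\|h^{2j+1}\|^2}{\mu(x^{2j+1})}=\big(\tfrac34\gamma+o(1)\big)C_0E_j^4\le E_j-E_{j+1}\le R_{2j+1}-f(x^{2j+2}).$$

Hence it is accepted.

The sequence is therefore generated by Algorithm 3.1, and $x^0\to\bar x$ as $j_0\to\infty$. For fixed large $j_0$, we have $E_j\asymp j^{-1/3}$ and $|t_j|\asymp j^{-2/3}$. The stated rates follow from (4.7) and (4.8). $\square$

**Remark 4.2.** For the parameters (4.2), Theorems 3.5 and 4.1 locate the role of the memory exactly. With $M=0$, convergence to a local minimizer is always linear. With any $M\ge1$, the worst-case error in function value has order $k^{-1/3}$, and replacing (3.1) by (3.2) restores the linear rate. The slow run uses the freedom allowed in Step 2. We have not determined the worst-case rate for a prescribed backtracking rule, such as halving.
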